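\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{High frequency sampling of a multivariate CARMA process:\\ convergent expansions and fractional rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequence $(Y_{n\Delta})_{n\in\Z}$ as $\Delta\downarrow0$, where $Y$ is a causal multivariate CARMA process and $\Var(Y_0)$ is finite and nonsingular. After a linear change of coordinates and a rescaling of the components, we approximate its spectral density with a relative error of any prescribed order, uniformly in frequency. We show that its moving average coefficients and innovation covariance are convergent series in a root of $\Delta$, and we locate all the moving average roots. Besides the two families known from the univariate case there can be a third, at distance of order $\Delta^\alpha$ from $1$. Every rational $\alpha\in(0,1)$ occurs. When the third family is present, its smallest exponent is the exact rate of convergence of the moving average representation. When all linear combinations of the components are equally smooth and the spectral density of $Y$ is everywhere nonsingular, we give the Wold factor in closed form up to a uniform relative error $O(\Delta^2)$.
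\end{abstract}

\section{Introduction}

Let $L$ be a two-sided L\'evy process in $\R^m$ with $\mathbb EL_1=0$ and $\Var(L_1)=I$. Let $A$, $E$ and $C$ be real matrices of sizes $N\times N$, $N\times m$ and $d\times N$, and suppose that the zeroes $\lambda_1,\dots,\lambda_N$ of $a(s):=\det(sI-A)$ have negative real parts. We consider the stationary solution of
\begin{equation}\label{model}
Y_t=CX_t,\qquad dX_t=AX_t\,dt+E\,dL_t,\qquad t\in\R .
\end{equation}
Its transfer function and spectral density are
\[
G(s)=C(sI-A)^{-1}E,\qquad f_Y(\lambda)=\frac1{2\pi}G(i\lambda)G(i\lambda)^* .
\]
These are the causal multivariate CARMA processes of \citet{MS}; see \citet{SS}. The univariate CARMA$(p,q)$ process has $d=m=1$ and $N=p$.

Our standing assumption is that \emph{$\Var(Y_0)$ is nonsingular}. This can always be arranged by deleting components which are linear combinations of the others. It allows the components to differ in smoothness, and it allows $f_Y$ to be singular at every frequency.

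Put $\phi_\Delta(z):=\prod_{j=1}^N(1-e^{\lambda_j\Delta}z)$ and let $B$ be the backward shift. Then $\phi_\Delta(B)Y_{n\Delta}$ is a moving average of order less than $N$. For $d=1$, \citet[Theorem 3.1]{BFK12} found the leading term of its spectral density at a fixed nonzero frequency as $\Delta\downarrow0$, and factorized it for $p-q\le3$. \citet[Theorem 2.1]{BFK13} treated all $p-q$. They showed that $q$ moving average roots have the form $1+\mu\Delta+o(\Delta)$, while the other $p-q-1$ tend to limits depending only on $p-q$. In control theory these are called intrinsic and sampling zeroes; see \citet{AHS} and \citet{Hag}, and for stochastic systems \citet{Wahl} and \citet{Lar}. Limiting zeroes of deterministic multivariable systems with held inputs were studied by \citet{HHI} and \citet{Wel}.

The closest earlier result is Theorem 1 of \citet{Kev}, which gives the leading term for a multivariate CARMA$(p,q)$ process. Its white noise covariance is a multiple of $\lim_{\lambda\to\infty}\lambda^{2(p-q)}f_Y(\lambda)$. This matrix is singular whenever some linear combination of the components is smoother than another, as when a position and a velocity are both recorded. Kevei leaves the higher-order version of his theorem open, the obstacle being the factorization of a matrix spectral density. \citet{GL} observed that sampling can turn a singular spectral density into a nonsingular one.

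We treat the degenerate cases and the higher orders together. Section~\ref{s2} finds a scaling which always gives a nonsingular limit at nonzero frequencies, and approximates the rescaled spectral density to all orders, uniformly in frequency. Section~\ref{s3} contains the main results. Theorem~\ref{roots} locates all the moving average roots and exhibits a third family, with no univariate counterpart, which approaches $1$ at fractional powers of $\Delta$. Theorem~\ref{main} gives convergent expansions of the matrix coefficients and their rate of convergence. Section~\ref{s4} gives an explicit higher-order version of Kevei's theorem when its limiting covariance is nonsingular and $f_Y$ is everywhere nonsingular.

The fractional exponents are read off a Newton polygon. This classical device, and the resulting patterns of roots, are familiar from optimal regulators with vanishing control cost \citep{Kwa}. Here the aliased part of the spectrum plays the role of the cost.

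Inequalities between Hermitian matrices refer to the nonnegative definite order. We write $M\asymp M'$ if $c^{-1}M'\le M\le cM'$ for a constant $c>0$. Constants may depend on $A$, $E$ and $C$.

\section{The spectral density of the rescaled sequence $\widetilde Y^\Delta$}\label{s2}

We begin by sorting the linear combinations of the components by smoothness.

\begin{lem}\label{coord}
After an invertible linear transformation of $Y$, the rows of $G$ satisfy
\begin{equation}\label{rows}
G_j(s)=s^{-r_j}\bigl(v_j+O(1/s)\bigr),\qquad s\to\infty,
\end{equation}
with integers $r_j\ge1$ and real row vectors $v_j$, such that for each $r$ the vectors $v_j$ with $r_j=r$ are linearly independent.
\end{lem}

\begin{proof}
Let $\mathcal U_r$ be the space of real row vectors $c$ with $cG(s)=O(s^{-r})$. These spaces decrease from $\mathcal U_1=\R^d$. They are eventually $\{0\}$, because $cG\equiv0$ implies $\Var(cY_0)=0$. The linear map $c\mapsto\lim_{s\to\infty} s^rcG(s)$ on $\mathcal U_r$ has kernel $\mathcal U_{r+1}$. For each $r$ choose a basis of a complement of $\mathcal U_{r+1}$ in $\mathcal U_r$, and use all these vectors as the rows of the transformation.
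\end{proof}

We work in such coordinates from now on. Vectors $v_j$ belonging to different values of $r$ may well be linearly dependent. Put $D(t):=\diag(t^{r_1},\dots,t^{r_d})$ and write
\[
G(s)=D(1/s)V(1/s),\qquad V(t)V(-t)^\top=\sum_{n\ge0}\Gamma^{(n)}t^n .
\]
Then $V$ is holomorphic at $0$, the rows of $V(0)$ are the $v_j$, and $\Gamma^{(0)}_{jl}=v_jv_l^\top$. The rescaled sequence is
\[
\widetilde Y^\Delta_n:=\Delta^{1/2}D(\Delta)^{-1}Y_{n\Delta},\qquad n\in\Z .
\]
The spectral density of $(Y_{n\Delta})$ is given by the aliasing formula $\Delta^{-1}\sum_kf_Y((\omega+2\pi k)/\Delta)$. Hence that of $\widetilde Y^\Delta$ is $F_\Delta(i\omega)/(2\pi)$, where, with $x_k:=x+2\pi ik$,
\begin{gather}
F_\Delta(x):=K_\Delta(x)K_\Delta(-x)^\top+R_\Delta(x),\qquad
R_\Delta(x):=\sum_{k\ne0}K_\Delta(x_k)K_\Delta(-x_k)^\top,\label{alias}\\
K_\Delta(x):=D(\Delta)^{-1}G(x/\Delta)=D(1/x)V(\Delta/x).\notag
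\end{gather}
The last expression also defines these functions for $\Delta=0$. For $n\ge2$ let
\[
S_n(x):=\sum_{k\in\Z}x_k^{-n}=\frac{(-1)^{n-1}}{2(n-1)!}\,\frac{d^{n-1}}{dx^{n-1}}\coth\frac x2 ,
\]
and for $n\ge0$ define the matrix $R^{(n)}(x)$, whose singularity at $0$ is removable, by
\[
R^{(n)}_{jl}(x):=(-1)^{r_l}\,\Gamma^{(n)}_{jl}\bigl(S_{n+r_j+r_l}(x)-x^{-n-r_j-r_l}\bigr).
\]

\begin{thm}\label{spec}
There is a $\Delta_0>0$ with the following properties.

(a) The function $R_\Delta(x)$ is holomorphic in $(x,\Delta)$ for $|\operatorname{Im}x|<3\pi/2$ and $|\Delta|<2\Delta_0$, and equals $\sum_{n\ge0}\Delta^nR^{(n)}(x)$. Moreover $R_\Delta(i\omega)\asymp I$ for $|\omega|\le\pi$ and $0\le\Delta\le\Delta_0$.

(b) For each $n\ge0$ there is a constant $c_n$ such that, for all $|\omega|\le\pi$ and $0<\Delta\le\Delta_0$,
\[
(1-c_n\Delta^{n+1})F_\Delta(i\omega)\le K_\Delta(i\omega)K_\Delta(i\omega)^*+\sum_{k=0}^n\Delta^kR^{(k)}(i\omega)\le(1+c_n\Delta^{n+1})F_\Delta(i\omega).
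\]

(c) For $0<|\omega|\le\pi$, the matrix $F_\Delta(i\omega)$ converges as $\Delta\downarrow0$ to the positive definite matrix
\begin{equation}\label{F0}
F_0(i\omega)=\bigl((-1)^{r_l}\,v_jv_l^\top\,S_{r_j+r_l}(i\omega)\bigr)_{j,l=1}^d .
\end{equation}
\end{thm}

\begin{proof}
In the strip we have $|x_k|\ge\pi|k|/2$ for $k\neq0$. For small $|\Delta|$, the $(j,l)$ entry of $R_\Delta(x)$ is therefore
\[
(-1)^{r_l}\sum_{k\ne0}\sum_{n\ge0}\Gamma^{(n)}_{jl}\Delta^nx_k^{-n-r_j-r_l}.
\]
Since $r_j+r_l\ge2$, the double series converges absolutely and uniformly. This gives the first assertion of (a).

Let $c$ be a complex row vector and $x=i\omega$. Then
\[
cR_0(i\omega)c^*=\sum_{k\ne0}\Bigl\|\sum_jc_jx_k^{-r_j}v_j\Bigr\|^2 .
\]
If this vanishes, the vector polynomial $\sum_jc_jt^{r_j}v_j$ has infinitely many zeroes. Thus $\sum_{j:r_j=r}c_jv_j=0$ for every $r$, and $c=0$ by Lemma~\ref{coord}. So $R_0(i\omega)>0$ on $[-\pi,\pi]$, and compactness completes the proof of (a).

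The middle expression in (b) differs from $F_\Delta(i\omega)$ by $O(\Delta^{n+1})$, uniformly in $\omega$, and $F_\Delta(i\omega)\ge R_\Delta(i\omega)\asymp I$. This proves (b). For (c), let $\Delta\downarrow0$ in \eqref{alias} and use $F_0(i\omega)\ge R_0(i\omega)$.
\end{proof}

\begin{rem}
Multiplication by $|\phi_\Delta(e^{-i\omega})|^2$ gives the corresponding statements for the filtered sequence. For $d=1$ we have $r_1=p-q$, and (c) becomes Theorem 3.1 of \citet{BFK12}, whose coefficient $c_{r-1}(\omega)$ equals $-2S_{2r}(i\omega)$. Part (b) also covers the frequencies $\omega=O(\Delta)$, where the relative error of that approximation does not tend to zero in general.
\end{rem}

We shall need the positive definite matrix $R_0(0)$. In terms of the Bernoulli numbers $\mathsf B_n$, its entries are
\begin{equation}\label{bern}
R_0(0)_{jl}=(-1)^{r_l+1}\,\frac{\mathsf B_{r_j+r_l}}{(r_j+r_l)!}\,v_jv_l^\top .
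\end{equation}

\section{The moving average $(\phi_\Delta(B)\widetilde Y^\Delta_n)_{n\in\Z}$}\label{s3}

From now on $z=e^{-x}$, and $\Delta$ is sufficiently small. Define
\[
M_\Delta(z):=\phi_\Delta(z)\phi_\Delta(1/z)F_\Delta(x),\qquad
h_\Delta(z):=\phi_\Delta(z)\phi_\Delta(1/z)\det F_\Delta(x).
\]
A Laurent polynomial has degree at most $n$ if it involves only the powers $z^{-n},\dots,z^n$.

\begin{lem}\label{poly}
Every minor of $G(s)$, multiplied by $a(s)$, is a polynomial. The functions $M_\Delta$ and $h_\Delta$ are Laurent polynomials of degrees at most $N-1$ and $N-d$. Their coefficients are holomorphic in $\Delta$ at $0$.
\end{lem}

\begin{proof}
By Jacobi's identity, a minor of order $k$ of the inverse of an $N\times N$ matrix is, up to sign, a minor of order $N-k$ of that matrix divided by its determinant. Together with the Cauchy--Binet formula this gives the first assertion.

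The sequence $X_{n\Delta}-e^{A\Delta}X_{(n-1)\Delta}$ is white noise, with covariance $Q_\Delta$ say. Hence
\[
\Delta^{-1}D(\Delta)F_\Delta(x)D(\Delta)=C(I-ze^{A\Delta})^{-1}Q_\Delta(I-z^{-1}e^{A^\top\Delta})^{-1}C^\top .
\]
As $\det(I-ze^{A\Delta})=\phi_\Delta(z)$, the same argument with $k=1$ and $k=d$ gives the second assertion. The coefficients are fixed linear combinations of the values at $2N-1$ points $z\ne1$ of the unit circle. These values are holomorphic in $\Delta$ by \eqref{alias} and Theorem~\ref{spec}(a).
\end{proof}

We use the matrix Fej\'er--Riesz theorem \citep{Han,EJL}. It states that a real matrix Laurent polynomial of degree at most $n$, nonnegative definite on $|z|=1$ and with determinant not identically zero, can be written uniquely as $\Theta(z)\Sigma\Theta(1/z)^\top$, where $\Sigma>0$ and $\Theta$ is a real matrix polynomial of degree at most $n$ with $\Theta(0)=I$ and $\det\Theta(z)\ne0$ for $|z|<1$.

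Let $\Theta_\Delta$ and $\Sigma_\Delta$ be the factors of $M_\Delta$. For $\Delta>0$ they give the ARMA representation
\[
\phi_\Delta(B)\widetilde Y_n^\Delta=\Theta_\Delta(B)Z_n,\qquad \Var(Z_n)=\Sigma_\Delta,
\]
in which $(Z_n)$ is the innovation sequence of $\widetilde Y^\Delta$. Since $h_\Delta>0$ on the unit circle for $\Delta>0$, uniqueness of the scalar factorization of $\det M_\Delta$ shows that
\begin{equation}\label{det}
\det\Theta_\Delta=\phi_\Delta^{\,d-1}\vartheta_\Delta,\qquad
h_\Delta(z)=\det\Sigma_\Delta\;\vartheta_\Delta(z)\vartheta_\Delta(1/z),\qquad
\vartheta_\Delta(z)=\prod_{j=1}^{N-d}(1-\zeta_jz),
\end{equation}
with $0\le|\zeta_j|<1$. We call the numbers $\zeta_j=\zeta_j(\Delta)$ the \emph{moving average roots}. They are unaffected by the change of coordinates and the rescaling.

Their behaviour is governed by the minors of $G$. For $J\subseteq\{1,\dots,d\}$ let $g_J(s)$ be the row vector of all minors of order $|J|$ formed from the rows in $J$, with $g_\emptyset=1$. Let $\cJ$ be the family of sets $J$ with $|J|\le m$ and $g_J\not\equiv0$. For $J\in\cJ$ write
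\[
g_J(s)=s^{-\nu(J)}\bigl(u_J+O(1/s)\bigr),\quad u_J\ne0,\qquad r(J):=\sum_{j\in J}r_j,\qquad \delta(J):=\nu(J)-r(J).
\]
By \eqref{rows}, $\delta(J)\ge0$, with equality exactly when the vectors $v_j$, $j\in J$, are linearly independent. Consider the convex piecewise linear function
\[
\ell(\alpha):=\max_{J\in\cJ}\bigl(\alpha\,\nu(J)-\delta(J)\bigr),\qquad0\le\alpha\le1,
\]
and let $\cJ_\alpha$ be the family of maximizing sets. The initial and final slopes of $\ell$ are
\[
\nu_-=\max\{r(J):\delta(J)=0\},\qquad \nu_+=\min\{\nu(J):J\in\cJ_1\}.
\]
A point $\alpha\in(0,1)$ is a \emph{corner} if the jump in slope,
$n_\alpha:=\max_{J\in\cJ_\alpha}\nu(J)-\min_{J\in\cJ_\alpha}\nu(J)$, is positive. The corners are rational, and $\sum_\alpha n_\alpha=\nu_+-\nu_-$.

If $|J|=|J'|$, let $w_{J'J}$ be the minor of $R_0(0)^{-1}$ with rows $J'$ and columns $J$, the empty minor being $1$. Otherwise let $w_{J'J}=0$. Define the real polynomials
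\begin{align*}
P_\alpha(y)&:=\sum_{J,J'\in\cJ_\alpha}w_{J'J}\,u_Ju_{J'}^\top\;y^{N-\nu(J)}(-y)^{N-\nu(J')},\qquad 0<\alpha<1,\\
P_1(s)&:=a(s)a(-s)\sum_{J,J'\in\cJ_1}w_{J'J}\,g_J(s)g_{J'}(-s)^\top .
\end{align*}
In view of \eqref{bern}, all these objects can be computed directly from $a$ and $G$.

\begin{thm}\label{roots}
Let $Y$ be the process \eqref{model} with $\Var(Y_0)$ nonsingular. As $\Delta\downarrow0$, the $N-d$ moving average roots split into three families.

(a) \emph{Sampling roots.} There are $\tau>0$ and a polynomial $\eta$, with $\eta(0)=1$ and no zeroes in $|z|\le1$, such that
\[
|1-e^{-i\omega}|^{2\nu_-}\det F_0(i\omega)=\tau^2|\eta(e^{-i\omega})|^2 .
\]
For $\nu_--d$ of the roots, $\prod(1-\zeta_jz)\to\eta(z)$. Moreover $\det\Sigma_\Delta\to\tau^2$.

(b) \emph{Intermediate roots.} For each corner $\alpha$, the polynomial $P_\alpha$ has exactly $n_\alpha$ zeroes $y$ with $\operatorname{Re}y<0$, counted with multiplicity. To each of them corresponds a root
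\[
\zeta=\exp\bigl(y\Delta^\alpha+o(\Delta^\alpha)\bigr).
\]

(c) \emph{Intrinsic roots.} There is a unique real monic polynomial $b$ of degree $N-\nu_+$, with no zeroes in $\operatorname{Re}s>0$, such that $P_1(s)$ is a constant multiple of $b(s)b(-s)$. To each zero $\mu$ of $b$, counted with multiplicity, corresponds a root
\[
\zeta=\exp\bigl(\mu\Delta+o(\Delta)\bigr).
\]
If the rational matrix $G$ has rank $d$, then $P_1(s)$ is a multiple of $a(s)a(-s)\det\bigl(G(s)G(-s)^\top\bigr)$. In that case $o(\Delta)$ can be replaced by $O(\Delta^{1+2r_{\min}/k})$, where $r_{\min}=\min_jr_j$ and $k$ is the multiplicity of $\mu$ as a zero of $P_1$.
\end{thm}

\begin{proof}
(a) By Theorem~\ref{spec}(a) and the Cauchy--Binet formula,
\[
\det F_0(i\omega)\asymp\det\bigl(I+K_0(i\omega)K_0(i\omega)^*\bigr)\asymp\sum_{J:\,\delta(J)=0}|\omega|^{-2r(J)}\asymp|\omega|^{-2\nu_-},\qquad 0<|\omega|\le\pi .
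\]
So $h_0$ has a zero of order exactly $2(N-\nu_-)$ at $z=1$, and no other zero on the unit circle. Its factorization on the circle is therefore $\tau^2|(1-z)^{N-\nu_-}\eta(z)|^2$, with $\tau$ and $\eta$ as stated.

The coefficients of $\vartheta_\Delta$ are bounded. So is $\det\Sigma_\Delta$, which by \eqref{det} does not exceed the constant coefficient of $h_\Delta$. Every limit point of $(\det\Sigma_\Delta,\vartheta_\Delta)$ gives a factorization of $h_0$ with no zeroes in $|z|<1$. By uniqueness,
\begin{equation}\label{limit}
\det\Sigma_\Delta\to\tau^2,\qquad\vartheta_\Delta(z)\to(1-z)^{N-\nu_-}\eta(z).
\end{equation}
This proves (a), and shows that the other $N-\nu_-$ roots tend to $1$. The zeroes of $h_\Delta(e^{-x})$ near $x=0$ are the numbers $\pm\log\zeta_j$ formed from these roots, and $\operatorname{Re}\log\zeta_j<0$.

(b) Define $w_{J'J}(x,\Delta)$ in the same way as $w_{J'J}$, but from $R_\Delta(x)^{-1}$. These functions are holomorphic near $(0,0)$. Write
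\[
\det F_\Delta(x)=\det R_\Delta(x)\,\det\bigl(I+R_\Delta(x)^{-1}K_\Delta(x)K_\Delta(-x)^\top\bigr).
\]
Expand the last determinant as a sum of principal minors and apply the Cauchy--Binet formula. The minors of $K_\Delta(x)$ with rows $J$ form the vector $\Delta^{-r(J)}g_J(x/\Delta)$. Also $\phi_\Delta(e^{-x})$ equals $\Delta^Na(x/\Delta)$ times an entire function of $(x,\Delta)$ with value $1$ at the origin. We obtain the exact formula
\begin{equation}\label{key}
h_\Delta(e^{-x})=\chi(x,\Delta)\sum_{J,J'\in\cJ}w_{J'J}(x,\Delta)\,\Delta^{2N-r(J)-r(J')}\,(ag_J)(x/\Delta)\,(ag_{J'})(-x/\Delta)^\top,
\end{equation}
where $\chi$ is holomorphic near the origin and $\chi(0,0)=\det R_0(0)>0$.

By Lemma~\ref{poly}, $ag_J$ is a vector polynomial of degree $N-\nu(J)$ with leading coefficient $u_J$. For $0<\alpha<1$ and $x=\Delta^\alpha y$ we thus have
\[
\Delta^{N-r(J)}(ag_J)(x/\Delta)=\Delta^{\alpha N-(\alpha\nu(J)-\delta(J))}\bigl(y^{N-\nu(J)}u_J+o(1)\bigr),
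\]
locally uniformly in $y\in\C$. Only the sets in $\cJ_\alpha$ contribute to the leading term of \eqref{key}, and
\begin{equation}\label{edge}
\Delta^{2\ell(\alpha)-2\alpha N}h_\Delta(e^{-\Delta^\alpha y})\longrightarrow\chi(0,0)P_\alpha(y)\qquad\text{locally uniformly in }\C .
\end{equation}

The matrix $(w_{J'J})$, indexed by all subsets, is a direct sum of compound matrices of $R_0(0)^{-1}$. Hence it is real, symmetric and positive definite. It follows that $P_\alpha$ and $P_1$ are even and that, for real $\lambda$,
\begin{equation}\label{pos}
P_\alpha(i\lambda)\asymp\sum_{J\in\cJ_\alpha}\lambda^{2(N-\nu(J))},\qquad
P_1(i\lambda)\asymp\sum_{J\in\cJ_1}\|(ag_J)(i\lambda)\|^2 .
\end{equation}
The first relation determines the degree of $P_\alpha$ and its order of vanishing at $0$. It shows that $P_\alpha$ has exactly $2n_\alpha$ nonzero zeroes, none of them imaginary. By evenness, $n_\alpha$ of them lie in the left half plane. Hurwitz's theorem applied to \eqref{edge} now gives (b).

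(c) By \eqref{pos}, $P_1$ has degree $2(N-\nu_+)$ and is nonnegative on the imaginary axis. This gives the existence and uniqueness of $b$. Put $x=\Delta s$ in \eqref{key} and divide by $\chi\,\Delta^{2N-2\ell(1)}$. The result is
\begin{equation}\label{Xi}
\Xi(s,\Delta):=\sum_{J,J'\in\cJ}w_{J'J}(\Delta s,\Delta)\,\Delta^{2\ell(1)-r(J)-r(J')}\,(ag_J)(s)\,(ag_{J'})(-s)^\top .
\end{equation}
As $\ell(1)=\max_{J\in\cJ}r(J)$, this function is holomorphic in $(s,\Delta)$ for bounded $s$ and small $|\Delta|$, and $\Xi(s,0)=P_1(s)$. By Hurwitz's theorem, exactly $N-\nu_+$ of the numbers $\Delta^{-1}\log\zeta_j$ lie in a large fixed disc about $0$. The monic polynomial with these zeroes is real. Each of its limit points has the properties which characterize $b$, so it converges to $b$.

If $G$ has rank $d$, then $\cJ_1$ consists of the full set $\{1,\dots,d\}$. Every other nonzero term in \eqref{Xi} has $|J|=|J'|<d$ and is $O(\Delta^{2r_{\min}})$. Hence
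\[
\det R_\Delta(\Delta s)\;\Xi(s,\Delta)=a(s)a(-s)\det\bigl(G(s)G(-s)^\top\bigr)+O(\Delta^{2r_{\min}}).
\]
A zero $s$ of $\Xi(\cdot,\Delta)$ near $\mu$ therefore satisfies $|s-\mu|^k=O(\Delta^{2r_{\min}})$.

The groups of roots found in (b) and (c) lie on different scales, so they are disjoint. Their sizes add up to $(\nu_+-\nu_-)+(N-\nu_+)=N-\nu_-$, so all the roots are accounted for.
\end{proof}

We now pass from the determinant to the matrices themselves. Let $\alpha_*$ be the smallest corner of $\ell$, and put $\alpha_*=1$ if there is none. The pair $(\Theta_0,\Sigma_0)$ consists of the factors of $M_0(e^{-i\omega})=|1-e^{-i\omega}|^{2N}F_0(i\omega)$. By \eqref{F0} it depends only on $N$, the $r_j$ and the inner products $v_jv_l^\top$.

\begin{thm}\label{main}
Let $Y$ be the process \eqref{model} with $\Var(Y_0)$ nonsingular, in the coordinates of Lemma~\ref{coord}.

(a) There is an integer $k\ge1$ such that, for small $\Delta\ge0$, the matrix $\Sigma_\Delta$ and the coefficients of $\Theta_\Delta$ are convergent power series in $\Delta^{1/k}$. The limit $\Sigma_0$ is positive definite.

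(b) $\Sigma_\Delta=\Sigma_0+O(\Delta^{\alpha_*})$, and $\Theta_\Delta=\Theta_0+O(\Delta^{\alpha_*})$ coefficientwise.

(c) If $\alpha_*<1$, this rate is exact. More precisely,
\[
\frac{\det\Sigma_\Delta}{\det\Sigma_0}=1+\kappa\Delta^{\alpha_*}+o(\Delta^{\alpha_*}),\qquad\kappa:=\sum|\operatorname{Re}y|>0,
\]
where the sum is over the zeroes of $P_{\alpha_*}$ in $\operatorname{Re}y<0$, counted with multiplicity.

(d) If $\alpha_*=1$ and $b$ has no zero on the imaginary axis, then (a) holds with $k=1$.
\end{thm}

\begin{proof}
(a) By Lemma~\ref{poly} and Puiseux's theorem, there is a $k$ such that the nonzero zeroes of $h_\Delta$ are meromorphic functions of $\epsilon=\Delta^{1/k}$ near $0$. For small $\epsilon>0$ none of them lies on the unit circle, so each stays on one side of it. Those inside are the nonzero $\zeta_j$. Being bounded for $\epsilon>0$, they are holomorphic at $\epsilon=0$. By \eqref{det}, so are the coefficients of $\det\Theta_\Delta$.

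For fixed $\Delta>0$ consider the equations
\begin{equation}\label{lin}
\det\Theta_\Delta(1/z)\;\Pi_1(z)=M_\Delta(z)\,\Pi_2(1/z),\qquad\Pi_2(0)=I,
\end{equation}
for unknown matrix polynomials $\Pi_1$ and $\Pi_2$ of degree at most $Nd$. One solution is $\Pi_1=\Theta_\Delta\Sigma_\Delta$, $\Pi_2=\adj\Theta_\Delta^\top$. The usual uniqueness argument for Wiener--Hopf factors shows that there is no other. Indeed, any solution satisfies
\[
\Theta_\Delta(z)^{-1}\Pi_1(z)=\Sigma_\Delta\Theta_\Delta(1/z)^\top\Pi_2(1/z)\big/\det\Theta_\Delta(1/z).
\]
The left side has no pole in $|z|\le1$. The right side has no pole in $|z|\ge1$ and tends to $\Sigma_\Delta$ at infinity. So both sides equal $\Sigma_\Delta$, which determines $\Pi_1$ and $\Pi_2$.

Now \eqref{lin} is a finite linear system for the coefficients of $\Pi_1$ and $\Pi_2$. Its data are holomorphic in $\epsilon$, and it has full column rank for small $\epsilon>0$. Choose a maximal minor which does not vanish identically. Cramer's rule shows that the coefficients of $\Theta_\Delta\Sigma_\Delta$ are meromorphic at $\epsilon=0$. Hence so are $\Sigma_\Delta$ and the coefficients $\Theta_{\Delta,j}$ of $\Theta_\Delta$.

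The constant coefficient of $M_\Delta$ equals $\Sigma_\Delta+\sum_{j\ge1}\Theta_{\Delta,j}\Sigma_\Delta\Theta_{\Delta,j}^\top$ and is bounded, while $\det\Sigma_\Delta\to\tau^2>0$. Thus $\Sigma_\Delta$, $\Sigma_\Delta^{-1}$ and the $\Theta_{\Delta,j}$ are bounded, and so they are holomorphic at $\epsilon=0$. Their limits factorize $M_0$. By \eqref{det} and \eqref{limit} the limiting polynomial has no singular value of $z$ in $|z|<1$, so the limits are $\Theta_0$ and $\Sigma_0$, and
\begin{equation}\label{det0}
\det\Theta_0(z)=(1-z)^{Nd-\nu_-}\eta(z).
\end{equation}

(b) Suppose that the series in (a) contain an exponent in $(0,\alpha_*)$, and let $\beta$ be the least one. Write
\[
\Theta_\Delta=\Theta_0+\Delta^\beta\dot\Theta+o(\Delta^\beta),\qquad\Sigma_\Delta=\Sigma_0+\Delta^\beta\dot\Sigma+o(\Delta^\beta),\qquad(\dot\Theta,\dot\Sigma)\ne0,
\]
and put $U:=\Theta_0^{-1}\dot\Theta$, so that $U(0)=0$. Since $M_\Delta=M_0+O(\Delta)$ and $\beta<1$,
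\begin{equation}\label{first}
U(z)\Sigma_0+\dot\Sigma+\Sigma_0U(1/z)^\top=0 .
\end{equation}
By \eqref{det0}, the only possible pole of $U$ in $|z|\le1$ is $z=1$. We shall show that there is no pole there. The three terms of \eqref{first} then involve only positive, zero and negative powers of $z$ respectively. So each vanishes, which is a contradiction.

Consider the $d\times(m+d)$ matrix
\[
\cN_\Delta(x):=\phi_\Delta(e^{-x})\,\Theta_\Delta(e^{-x})^{-1}\,\bigl[\,K_\Delta(x),\;I\,\bigr].
\]
Theorem~\ref{spec}(a) gives $K_\Delta K_\Delta^*+I\asymp F_\Delta$ on the segment $i[-\pi,\pi]$. Therefore
\begin{equation}\label{iso}
\cN_\Delta(i\omega)\cN_\Delta(i\omega)^*\asymp\Sigma_\Delta\asymp I,\qquad0<|\omega|\le\pi,
\end{equation}
uniformly for small $\Delta\ge0$. Fix $\rho\in(0,1)$ such that $\eta(e^{-x})\ne0$ for $|x|\le\rho$. The only possible pole of $\cN_0$ in this disc is $0$, and \eqref{iso} excludes it. Uniformly on the circle $|x|=\rho$,
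\begin{equation}\label{Nexp}
\cN_\Delta(x)=\cN_0(x)-\Delta^\beta U(e^{-x})\cN_0(x)+o(\Delta^\beta).
\end{equation}

For $\Delta>0$, multiplication by $a(x/\Delta)\det\Theta_\Delta(e^{-x})$ removes all poles of $\cN_\Delta$. Let $\xi_1,\dots,\xi_n$ be the zeroes of this multiplier in $|x|\le\rho$. They are the numbers $\lambda_j\Delta$, each taken $d$ times, and the logarithms of the intermediate and intrinsic roots. So $n$ is fixed, $\operatorname{Re}\xi_j<0$, and by Theorem~\ref{roots}, $|\xi_j|\le\rho_\Delta:=c\Delta^{\alpha_*}$ for a constant $c$. The Blaschke product
\[
\mathcal B(x):=\prod_{j=1}^n\frac{x-\xi_j}{x+\bar\xi_j}
\]
satisfies $|\mathcal B|\le1$ in the closed left half plane and $|\mathcal B|\ge3^{-n}$ on $|x|=2\rho_\Delta$.

Apply the maximum principle to $\cN_\Delta$ on the right half of the disc $|x|\le\rho$, and to $\mathcal B\cN_\Delta$ on the left half. The boundary values are uniformly bounded by \eqref{iso} and \eqref{Nexp}. So $\cN_\Delta$ is bounded on $|x|=2\rho_\Delta$, uniformly in $\Delta$. For every integer $j\ge0$ it follows that
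\[
\oint_{|x|=\rho}x^j\cN_\Delta(x)\,dx=\oint_{|x|=2\rho_\Delta}x^j\cN_\Delta(x)\,dx=O(\Delta^{\alpha_*})=o(\Delta^\beta).
\]
Comparison with \eqref{Nexp} gives $\oint_{|x|=\rho}x^jU(e^{-x})\cN_0(x)\,dx=0$ for all $j\ge0$. Thus $U(e^{-x})\cN_0(x)$ is holomorphic at $0$. By \eqref{iso} with $\Delta=0$, the matrix $U(e^{-i\omega})$ stays bounded as $\omega\to0$. Hence $U$ has no pole at $1$, and (b) is proved.

(c) Let $\eta_\Delta(z):=\prod(1-\zeta_jz)$, taken over the sampling roots. Let $\varpi_\Delta(z):=\prod'(z-\zeta_j)(z-1/\zeta_j)$, where the prime indicates the remaining roots. The power sums of the sampling roots, and those of the zeroes of $\varpi_\Delta$, are the integrals
\[
\frac1{2\pi i}\oint z^j\,\frac{h_\Delta'(z)}{h_\Delta(z)}\,dz,\qquad j\ge1 .
\]
The contour is a fixed circle about $0$ of radius slightly less than $1$ in the first case, and a fixed small circle about $1$ in the second. As $h_0$ does not vanish on these circles, the coefficients of $\eta_\Delta$ and $\varpi_\Delta$ are holomorphic in $\Delta$ at $0$. Setting $z=-1$ in \eqref{det} gives
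\[
\det\Sigma_\Delta\;{\prod}'\zeta_j=\frac{h_\Delta(-1)}{\eta_\Delta(-1)^2\,\varpi_\Delta(-1)}=\det\Sigma_0+O(\Delta).
\]
By Theorem~\ref{roots}, and because $P_{\alpha_*}$ is real, $\sum'\log\zeta_j=-\kappa\Delta^{\alpha_*}+o(\Delta^{\alpha_*})$. This proves (c).

(d) There are now no intermediate roots. The argument in (c) shows again that $\eta_\Delta$ is holomorphic in $\Delta$. The power sums of the intrinsic roots are
\[
\frac1{2\pi i}\oint e^{j\Delta s}\,\frac{\partial_s\Xi(s,\Delta)}{\Xi(s,\Delta)}\,ds,\qquad j\ge1,
\]
along a fixed contour in the open left half plane which surrounds the zeroes of $b$. These are holomorphic in $\Delta$ as well. Hence so is $\det\Theta_\Delta$, and the argument from \eqref{lin} onwards applies with $\epsilon=\Delta$.
\end{proof}

\begin{cor}\label{dich}
Suppose that $f_Y(\lambda)$ is nonsingular for every real $\lambda$. If $v_1,\dots,v_d$ are linearly independent, then $\Theta_\Delta$ and $\Sigma_\Delta$ are analytic at $\Delta=0$. Otherwise $\Sigma_\Delta$ has no right derivative at $\Delta=0$.
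\end{cor}

\begin{proof}
Here $G$ has rank $d$, and $P_1$ has no imaginary zero. The convex function $\ell$ vanishes at $0$, so it has no corner exactly when its initial slope $\nu_-$ equals $\ell(1)=r_1+\dots+r_d$. This means that $\delta(\{1,\dots,d\})=0$. Now apply parts (c) and (d) of Theorem~\ref{main}.
\end{proof}

\begin{example}
Every rational exponent in $(0,1)$ occurs for $d=2$. For integers $0<j<n$ let
\[
G(s)=\begin{pmatrix}(s+1)^{-(n-j+1)}&0\\(s+1)^{-(n-j)}&(s+1)^{-n}\end{pmatrix}.
\]
The second component of $Y$ is the sum of the first, its derivative, and an uncorrelated CAR$(n)$ disturbance. We have $r_1=n-j+1$, $r_2=n-j$ and $v_1=v_2=(1,0)$, and
\[
\ell(\alpha)=\max\{\alpha r_1,\ \alpha(r_1+n)-j\}.
\]
So $\alpha_*=j/n$, and there are $n$ intermediate roots. The matrix \eqref{bern} is diagonal, and the nonzero zeroes of $P_{j/n}$ are the solutions of $(-y^2)^n=-(2r_2)!/|\mathsf B_{2r_2}|$.

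For $j=1$ and $n=2$, $Y$ is a bivariate CARMA$(2,1)$ process and the equation is $y^4=-12$. Also $\det F_0=S_3^2-S_2S_4=(2\sinh(x/2))^{-4}/12$. The intermediate roots and the generalized innovation variance therefore satisfy
\[
\zeta=1-3^{1/4}(1\pm i)\sqrt\Delta+o(\sqrt\Delta),\qquad
\det\Sigma_\Delta=\frac1{12}\Bigl(1+2\cdot3^{1/4}\sqrt\Delta+o(\sqrt\Delta)\Bigr).
\]
\end{example}

\section{The Wold factor when $r_1=\dots=r_d$}\label{s4}

Suppose now that $r_1=\dots=r_d=r$ and that $f_Y(\lambda)$ is nonsingular for every real $\lambda$. The first condition holds, with $r=p-q$, whenever the limiting covariance in Theorem 1 of \citet{Kev} is nonsingular. No change of coordinates is then needed.

By rational spectral factorization \citep{You}, $2\pi f_Y$ has a real rational $d\times d$ factor which, together with its inverse, has no finite pole in $\operatorname{Re}s\ge0$. Since $F_\Delta$ depends only on $f_Y$, we let $G$ denote this minimum phase factor, and $V(t)=t^{-r}G(1/t)$. The product $VV^*$ on the imaginary axis is unchanged, so $V$ is holomorphic and invertible at $0$. Put
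\[
H:=V(0)^{-1}V'(0),\qquad\Omega:=\frac{H-H^\top}{2r}.
\]
Let $\theta_r$ be the real polynomial with $\theta_r(1)=1$ and no zeroes in $|z|\le1$ for which
\begin{equation}\label{euler}
\theta_r(e^{-x})\theta_r(e^{x})=\psi(x):=\bigl(2\sinh(x/2)\bigr)^{2r}S_{2r}(x).
\end{equation}
It exists because $\psi(i\omega)$ is a positive even trigonometric polynomial with $\psi(0)=1$. Up to normalization it is the limiting factor of the univariate theory. For instance $\theta_1=1$ and $\theta_2(z)=(1+(2-\sqrt3)z)/(3-\sqrt3)$.

The following formula combines the classical bilinear substitution with a rotation of the argument of $\theta_r$. The rotation disappears when $d=1$.

\begin{thm}\label{wold}
Suppose that $r_1=\dots=r_d=r$, that $f_Y$ is everywhere nonsingular, and that $G$ is the minimum phase factor. Define
\[
W_\Delta(z):=(1-z)^{-r}\;V\Bigl(\frac\Delta2\,\frac{1+z}{1-z}\Bigr)\;\theta_r\bigl(ze^{\Delta\Omega}\bigr).
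\]
There are orthogonal matrices $O_\Delta$ such that, uniformly in $|z|\le1$ as $\Delta\downarrow0$,
\begin{equation}\label{W}
\phi_\Delta(z)^{-1}\Theta_\Delta(z)\,\Sigma_\Delta^{1/2}O_\Delta=W_\Delta(z)\bigl(I+O(\Delta^2)\bigr).
\end{equation}
In particular, the innovation covariance of $(Y_{n\Delta})_{n\in\Z}$ is
\[
\Delta^{2r-1}\,\theta_r(0)^2\;V(0)\Bigl(I+\frac\Delta2(H+H^\top)+O(\Delta^2)\Bigr)V(0)^\top .
\]
\end{thm}

\begin{proof}
We first show that, uniformly on the unit circle,
\begin{equation}\label{rel}
W_\Delta(z)^{-1}F_\Delta(x)\bigl(W_\Delta(z)^{-1}\bigr)^*=I+O(\Delta^2).
\end{equation}
Let $x=i\omega$ with $0<|\omega|\le\pi$, and put
\[
t:=\frac\Delta2\,\frac{1+z}{1-z}=\frac\Delta2\coth\frac x2,\quad t_k:=\frac\Delta{x_k},\quad T_k:=V(t)^{-1}V(t_k),\quad\gamma_k:=\Bigl(\frac{2\sinh(x/2)}{x_k}\Bigr)^{2r}.
\]
The numbers $t$ and $t_k$ are imaginary, $|t|\le|t_0|=\Delta/|\omega|$, and $t_0-t=O(\Delta|\omega|)$. Further, $0\le\gamma_k\le1$ and $\sum_{k\ne0}\gamma_k=O(\omega^{2r})$. By \eqref{alias},
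\begin{equation}\label{sum}
|1-z|^{2r}\,V(t)^{-1}F_\Delta(x)\bigl(V(t)^{-1}\bigr)^*=\sum_{k\in\Z}\gamma_kT_kT_k^* .
\end{equation}
We estimate the remainders $\varepsilon_k:=T_kT_k^*-I-(t_k-t)(H-H^\top)$.

The rational matrix $\Lambda:=V^{-1}V'$ has no pole on the imaginary axis. It vanishes at infinity, because $G(0)$ is invertible. So on that axis $\Lambda$ is bounded and $\Lambda(u)=H+O(|u|)$. The function $T(u)=V(t)^{-1}V(u)$ solves $T'=T\Lambda$ with $T(t)=I$. Integration from $t$ to $t_0$ gives
\[
T_0=I+(t_0-t)H+O\bigl(|t_0-t|\,|t_0|+|t_0-t|^2\bigr)=I+(t_0-t)H+O(\Delta^2).
\]
Hence $\varepsilon_0=O(\Delta^2)$.

For $k\ne0$ we have $|t_k|\le\Delta/\pi$. If $|t|\le1$, Taylor's formula gives $\varepsilon_k=O(\Delta^2+|t|^2)$. If $|t|>1$, then $V(t)^{-1}=t^rG(1/t)^{-1}=O(|t|^r)$, and so $\varepsilon_k=O(|t|^{2r})$. Both bounds are uniform in $k$. As $|\omega t|\le\Delta$, we conclude that $\sum_k\gamma_k\varepsilon_k=O(\Delta^2)$.

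Now $\sum_k\gamma_k=\psi(x)$ and $\Delta\,d\gamma_k/dx=2r\gamma_k(t-t_k)$. The right side of \eqref{sum} therefore equals
\[
\psi(x)I-\Delta\psi'(x)\Omega+O(\Delta^2)=\psi(xI-\Delta\Omega)+O(\Delta^2).
\]
The matrix $e^{\Delta\Omega}$ is orthogonal. So by \eqref{euler}, $\psi(xI-\Delta\Omega)=\theta_r(ze^{\Delta\Omega})\theta_r(ze^{\Delta\Omega})^*$, and $\theta_r(ze^{\Delta\Omega})$ has a uniformly bounded inverse for $|z|\le1$. This proves \eqref{rel}, the value $\omega=0$ being covered by continuity.

Next we pass from the spectral densities to their factors. Neither $W_\Delta$ nor its inverse has a pole in $|z|\le1$. For $z\ne1$ this holds because $\operatorname{Re}t\ge0$. At $z=1$ it follows from
\[
(1-z)^{-r}V(t)=\Bigl(\frac2{\Delta(1+z)}\Bigr)^rG(1/t).
\]
The same is then true of the rational matrix
\[
U_\Delta:=W_\Delta^{-1}\phi_\Delta^{-1}\Theta_\Delta\Sigma_\Delta^{1/2}O_\Delta ,
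\]
where we choose $O_\Delta$ so that $U_\Delta(0)$ is symmetric and positive definite. By \eqref{rel}, $U_\Delta U_\Delta^*=I+O(\Delta^2)$ on the circle. The maximum principle gives $\|U_\Delta(0)^{\pm1}\|\le1+O(\Delta^2)$ in the operator norm, and hence $U_\Delta(0)=I+O(\Delta^2)$.

On the circle we also have $U_\Delta-(U_\Delta^{-1})^*=O(\Delta^2)$, and $(U_\Delta^{-1})^*$ involves no positive powers of $z$. Let $\sum_nu_nz^n$ be an entry of $U_\Delta$. Its coefficients with $n\ge1$ are thus Fourier coefficients of a function of supremum norm $O(\Delta^2)$. So the Hankel matrix $(u_{j+l+1})_{j,l\ge0}$ has operator norm $O(\Delta^2)$.

We finish with the trace norm estimate used by \citet{BD}. By Kronecker's theorem, the rank of the Hankel matrix is at most the degree of the rational entry, which is bounded independently of $\Delta$. Its trace norm is therefore $O(\Delta^2)$. The trace norm dominates the sum of the moduli of the entries on any one diagonal. The main diagonal and the next one together give $\sum_{n\ge1}|u_n|=O(\Delta^2)$. This proves \eqref{W}. The last assertion follows on setting $z=0$ and undoing the rescaling.
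\end{proof}

\section{Conclusions}

For a causal multivariate CARMA process with nonsingular $\Var(Y_0)$, a rescaling adapted to the smoothness of the components always gives a high-frequency limit with nonsingular innovation covariance. The rescaled moving average representation has a convergent expansion about this limit. Although the spectral density of the filtered sequence is analytic in $\Delta$, its factors need not be. Each corner $\alpha$ of $\ell$ produces roots at distance of order $\Delta^\alpha$ from $1$, and the smallest corner, if there is one, is the exact rate of convergence.

In general the limit $(\Theta_0,\Sigma_0)$ is specified as the factorization of an explicit matrix function, and we have not given it in closed form. Under the additional assumptions of Section~\ref{s4}, both the limit and its first correction are explicit.

\end{document}
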